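\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{A short proof of convergence for stochastic approximation in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation locates the zero of a function from noisy evaluations. Karandikar and Rao proved that it converges almost surely in a Banach space, under a contraction condition on the function and any of four sets of conditions on the noise. Their four theorems rest on one deterministic theorem, in which the noise is multiplied by the running maximum of the iterates.

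We give a short proof of all five results. The deterministic theorem follows from a one-step inequality, which shows that the error is negligible compared with \emph{any} nondecreasing multiplier of the noise. Boundedness and convergence both follow from this. For the probabilistic part, the maximal inequalities of Doob and L\'evy suffice.
\end{abstract}

\section{Introduction}

Suppose that a map $G$ from a Banach space $\B$ to itself has a single zero $x^*$, and that each evaluation of $G$ carries a random error. The scheme of Robbins and Monro \cite{RM} searches for $x^*$ by taking steps of vanishing size $\alpha_n$:
\[
X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+\lambda_nZ_{n+1}\bigr),\qquad n\ge0.
\]
Here $Z_{n+1}$ is the noise, and the scalar $\lambda_n$ may be as large as a constant times $\phi_n=1+\max_{k\le n}\nrm{X_k}$. This creates a circular difficulty: a bound on the noise needs a bound on the iterates, and conversely.

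Karandikar and Rao \cite{KR} proved almost sure convergence for Gaussian noise in a separable space, for martingale noise in spaces of paths, and under conditions of three-series type in uniformly smooth spaces and in $L^p$. Most of the work lies in their deterministic Theorem 5. Its proof expands the recursion into sums weighted by products, sums by parts twice, obtains boundedness by induction, and then obtains convergence by a second estimate. The probabilistic part calls on the theorems of Fernique and It\^o--Nisio and on a martingale convergence theorem in smooth spaces. Karandikar, Rao and Vidyasagar \cite{KRV} later weakened the hypothesis on the noise in $\R^d$, with a proof that starts from the same expansion.

Our proof adds to the error $X_n-x^*$ the tail of the normalised noise series, multiplied by the \emph{current} value of $\phi_n$. Call the result $y_n$. When $\phi_n$ increases, $y_n$ is disturbed by a small multiple of the increase. For fixed $\eps>0$ and large $n$, the level $\eps\phi_n$ rises by at least as much, and the excess $\nrm{y_n}-\eps\phi_n$ obeys a homogeneous linear inequality. This one inequality replaces the expansion, both summations by parts, the induction for boundedness and the second estimate.

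Several ingredients are known. Adding a tail sum of the noise to the iterate is the perturbed state method; see Kushner and Yin \cite{KY}. Normalising the noise by a running bound on the iterates goes back at least to Tsitsiklis \cite{Ts}. Bravo and Cominetti \cite{BC} subtract an averaged noise sequence from the iterate. Chandak \cite{Ch} uses their device to get a one-step inequality for contractions in any norm on $\R^d$, and then derives finite-time bounds, treating state-dependent noise by separate inductions. For constant $\phi_n$, our inequality is of that kind. What we add is the scaling of the correction by $\phi_n$ and the comparison with the moving level $\eps\phi_n$. The division into a deterministic and a probabilistic part, and the splitting of the noise into three pieces, are taken from \cite{KR}. The maximal estimates in Section \ref{proofs} are classical arguments.

\section{Notations and Main Results}

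Let $(\B,\nrm{\cdot})$ be a Banach space, and write $|\cdot|$ for the Euclidean norm on $\R^d$. We fix a map $G:\B\to\B$, a point $x^*\in\B$ and constants $\theta>0$, $0<\rho<1$ such that
\begin{equation}\label{G}
\nrm{x-x^*-\theta^{-1}G(x)}\le\rho\nrm{x-x^*},\qquad x\in\B.
\end{equation}
This makes $x^*$ the only zero of $G$.

\textbf{Examples} (see \cite{KR,KRV}).
\begin{enumerate}
\item[a)] If $F$ is a contraction of $\B$ with constant $\rho$, then $G(x)=x-F(x)$ satisfies \eqref{G} with $\theta=1$.
\item[b)] If $F$ is a real $C^2$ function on a Hilbert space and $c_1I\le\nabla^2F\le c_2I$ with $c_1>0$, then $G=\nabla F$ satisfies \eqref{G} with $\theta=c_1+c_2$ and $\rho=c_2/\theta$. To see this, integrate the Hessian along the segment from the minimiser $x^*$ to $x$.
\end{enumerate}

The step sizes are positive constants, and we always assume
\begin{equation}\label{step}
\alpha_n\to0,\qquad \textstyle\sum_n\alpha_n=\infty.
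\end{equation}
The noise is a sequence $\{Z_n:n\ge0\}$ of $\B$-valued random variables, and $\F_n=\sigma(Z_j:j\le n)$. Random variables are strongly measurable, except in Theorem \ref{T2}, where they need only be processes with paths in $\B$. Theorems \ref{T1}--\ref{T5} are numbered as in \cite{KR}.

The first two results concern additive noise. Given $X_0=x_0\in\B$, let
\begin{equation}\label{X}
X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+Z_{n+1}\bigr),\qquad n\ge0.
\end{equation}

\begin{theorem}\label{T1}
Let $\B$ be separable and let the $Z_n$ be i.i.d.\ centred Gaussian. If $\sum_n\alpha_n^2<\infty$, then $X_n\to x^*$ almost surely.
\end{theorem}

\begin{theorem}\label{T2}
Let $\B$ be $C([0,1],\R^d)$ or the space $D([0,1],\R^d)$ of c\`adl\`ag paths, with the supremum norm. Let the $Z_n$ be independent, and let each $(Z_{n,t})_{0\le t\le1}$ be a martingale in its own filtration, with $Z_{n,0}=0$ and $\E|Z_{n,1}|^2\le\sigma^2<\infty$. If $\sum_n\alpha_n^2<\infty$, then $X_n\to x^*$ almost surely.
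\end{theorem}

In the next two results the size of the noise depends on the past. Let $\lambda_n:\B^{n+1}\to\R$ satisfy
\begin{equation}\label{lambda}
|\lambda_n(u_0,\dots,u_n)|\le C\bigl(1+\max_{k\le n}\nrm{u_k}\bigr)
\end{equation}
for a constant $C$. Given a starting point $Y_0\in\B$, let
\begin{equation}\label{Y}
Y_{n+1}=Y_n-\alpha_n\bigl(G(Y_n)+\lambda_n(Y_0,\dots,Y_n)Z_{n+1}\bigr),\qquad n\ge0.
\end{equation}
We take $Y_n$ and $\lambda_n(Y_0,\dots,Y_n)$ to be $\F_n$-measurable. Each theorem specifies a large part $\widehat Z_{n+1}$ of the noise. What remains is bounded, and we split it by setting
\begin{equation}\label{split}
\overline Z_{n+1}=\E\bigl[Z_{n+1}-\widehat Z_{n+1}\bigm|\F_n\bigr],\qquad
\widetilde Z_{n+1}=Z_{n+1}-\widehat Z_{n+1}-\overline Z_{n+1}.
\end{equation}
Recall that a Banach space is \emph{$p$-uniformly smooth}, where $1<p\le2$, when there is a constant $D$ such that, for all $x$ and $y$,
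\begin{equation}\label{smooth}
\nrm{x+y}^p+\nrm{x-y}^p\le2\nrm{x}^p+D\nrm{y}^p.
\end{equation}
In a Hilbert space this holds with $p=D=2$, by the parallelogram law.

\begin{theorem}\label{T3}
Let $\B$ be $p$-uniformly smooth, $1<p\le2$, and put $\widehat Z_{n+1}=Z_{n+1}\Ind_{\{\nrm{\alpha_nZ_{n+1}}\ge1\}}$. Suppose that
\[
\textstyle\sum_n\Prob(\nrm{\alpha_nZ_{n+1}}\ge1)<\infty,\qquad
\E\nrm{\overline Z_{n+1}}\le\mu_n,\qquad
\E\nrm{\widetilde Z_{n+1}}^2\le\sigma_n^2,
\]
for nonnegative constants with $\sum_n\alpha_n\mu_n<\infty$ and $\sum_n\alpha_n^p\sigma_n^p<\infty$. Then $Y_n\to x^*$ almost surely.
\end{theorem}

\begin{theorem}\label{T4}
Let $\B=L^p([0,1],\R^d)$, $1\le p\le2$, and put $\widehat Z_{n+1,t}=Z_{n+1,t}\Ind_{\{|\alpha_nZ_{n+1,t}|\ge1\}}$. Suppose that
\[
\E\nrm{\widehat Z_{n+1}}\le\delta_n,\qquad
\E\nrm{\overline Z_{n+1}}\le\mu_n,\qquad
\E\int_0^1|\widetilde Z_{n+1,t}|^2\,dt\le\sigma_n^2,
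\]
for constants such that $\sum_n\alpha_n\delta_n$, $\sum_n\alpha_n\mu_n$ and $\sum_n\alpha_n^2\sigma_n^2$ are finite. Then $Y_n\to x^*$ almost surely.
\end{theorem}

\begin{remark}
We have made explicit two conventions that are used in the proofs of \cite{KR}. One is the measurability assumed after \eqref{Y}. It holds, for instance, when $\B$ is separable and $G$ and the $\lambda_n$ are Borel. The other is the centring in Theorem \ref{T1}, which is necessary: for $G(x)=x$ on $\R$ and Gaussian noise of mean $1$, the limit is $-1$. Also, in Theorem \ref{T4} the conditional expectation \eqref{split} agrees, by Fubini's theorem, with the one taken separately for each $t$ in \cite{KR}.
\end{remark}

\section{The Deterministic case}

We first allow an arbitrary nondecreasing multiplier $\phi_n$, and only afterwards relate it to the iterates. Theorem 5 of \cite{KR} is the case of equality in part (ii).

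\begin{theorem}\label{T5}
Let $0<\phi_0\le\phi_1\le\cdots$, let $\sum_n\alpha_nz_{n+1}$ be a convergent series in $\B$, and suppose that
\begin{equation}\label{x}
x_{n+1}=x_n-\alpha_nG(x_n)+\phi_n\alpha_nz_{n+1},\qquad n\ge0.
\end{equation}
\begin{enumerate}
\item[(i)] Then $\nrm{x_n-x^*}/\phi_n\to0$.
\item[(ii)] If also $\phi_n\le1+\max_{k\le n}\nrm{x_k}$ for all $n$, then $x_n\to x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\beta_n=\theta\alpha_n$ and
\[
r_n=\sum_{k\ge n}\alpha_kz_{k+1},\qquad y_n=x_n-x^*+\phi_nr_n,\qquad h_n=y_n-\theta^{-1}G(x_n).
\]
Then $r_n\to0$. Substituting $\alpha_nz_{n+1}=r_n-r_{n+1}$ in \eqref{x} gives
\begin{equation}\label{rec}
\begin{split}
y_{n+1}&=y_n-\alpha_nG(x_n)+(\phi_{n+1}-\phi_n)r_{n+1}\\
&=(1-\beta_n)y_n+\beta_nh_n+(\phi_{n+1}-\phi_n)r_{n+1},
\end{split}
\end{equation}
and \eqref{G} gives
\begin{equation}\label{h}
\nrm{h_n}\le\rho\nrm{x_n-x^*}+\phi_n\nrm{r_n}\le\rho\nrm{y_n}+2\phi_n\nrm{r_n}.
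\end{equation}
Fix $\eps>0$, and take $N$ such that $\beta_n\le1$ and $2\nrm{r_n}\le(1-\rho)\eps$ for all $n\ge N$. Write $\tau_n=(1-\rho)\beta_n$. For $n\ge N$, \eqref{rec} and \eqref{h} yield
\[
\nrm{y_{n+1}}\le(1-\tau_n)\nrm{y_n}+\tau_n\eps\phi_n+\eps(\phi_{n+1}-\phi_n),
\]
that is,
\begin{equation}\label{key}
\nrm{y_{n+1}}-\eps\phi_{n+1}\le(1-\tau_n)\bigl(\nrm{y_n}-\eps\phi_n\bigr).
\end{equation}
Here $0\le\tau_n\le1$ and $\sum_n\tau_n=\infty$, so $\prod_{n\ge N}(1-\tau_n)=0$. Hence $\limsup_n(\nrm{y_n}-\eps\phi_n)\le0$. Since $\phi_n\ge\phi_0>0$ and $\eps$ is arbitrary, $y_n/\phi_n\to0$. Thus $(x_n-x^*)/\phi_n=y_n/\phi_n-r_n\to0$.

(ii) By (i), there is a finite $K$ with $\nrm{x_k}\le K+\phi_k/2$ for all $k$. As $\phi_k\le\phi_n$ for $k\le n$, the hypothesis gives $\phi_n\le1+K+\phi_n/2$. So $\phi_n\le2(1+K)$, and (i) now says that $x_n\to x^*$.
\end{proof}

\begin{remark}
The same proof covers the weaker noise hypothesis of \cite{KRV}. Instead of convergence of the series, assume that $s_n\to0$, where $s_0=0$ and $s_{n+1}=(1-\beta_n)s_n+\alpha_nz_{n+1}$. Take $r_n=-s_n$ and $h_n=x_n-x^*-\theta^{-1}G(x_n)$, and define $y_n$ as before. Then $y_{n+1}$ is still given by the last line of \eqref{rec}, and \eqref{h} still holds. The rest is unchanged.
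\end{remark}

\section{Proofs of Main Results}\label{proofs}

It remains, in each case, to show that one random series converges. We use the following two inequalities.

\emph{Doob's inequality} \cite[Chapter II, \S1]{RY}. Let $p>1$, and let $(M_t)_{0\le t\le T}$ be a nonnegative submartingale, in discrete time or with right-continuous paths. Then $\E\sup_tM_t^p\le\bigl(\frac{p}{p-1}\bigr)^p\,\E M_T^p$.

\emph{L\'evy's inequality} \cite[Proposition 2.3]{LT}. Let $S_1,\dots,S_n$ be the partial sums of independent symmetric random variables in a separable Banach space. Then $\Prob(\max_{k\le n}\nrm{S_k}>\eps)\le2\,\Prob(\nrm{S_n}>\eps)$ for all $\eps>0$.

For a random sequence $(S_n)$ in a Banach space, write $S_m^*=\sup_{n\ge m}\nrm{S_n-S_m}$. Then
\begin{equation}\label{cauchy}
S_m^*\to0\text{ in probability}\quad\Longrightarrow\quad(S_n)\text{ converges almost surely}.
\end{equation}
Indeed, $\sup_{j,k\ge m}\nrm{S_j-S_k}$ decreases with $m$ and is at most $2S_m^*$, so it tends to $0$ almost surely.

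The recursion \eqref{X} is \eqref{x} with $\phi_n=1$ and $z_{n+1}=-Z_{n+1}$. By Theorem \ref{T5} and \eqref{cauchy}, the first two theorems follow once we show that $S_m^*\to0$ in probability for $S_n=\sum_{k<n}\alpha_kZ_{k+1}$. In both, $a_m=(\sum_{k\ge m}\alpha_k^2)^{1/2}$ tends to $0$.

\begin{proof}[Proof of Theorem \ref{T1}]
The $Z_k$ are symmetric, and $S_n-S_m$ has the law of $(\sum_{m\le k<n}\alpha_k^2)^{1/2}Z_1$. Applying L\'evy's inequality and letting $n\to\infty$, we get
\[
\Prob(S_m^*>\eps)\le2\,\Prob(a_m\nrm{Z_1}>\eps).
\]
The right side tends to $0$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By independence, every $Z_k$ is a martingale in the joint filtration $\sigma(Z_{j,s}:j\ge0,\ s\le t)$. Hence, for $m<n$,
\[
M_t=\max_{m\le k\le n}|S_{k,t}-S_{m,t}|
\]
is a right-continuous submartingale, being a maximum of finitely many. The vectors $Z_{k,1}$ are independent and centred, so $|S_{k,1}-S_{m,1}|$ is a submartingale in $k\ge m$. Doob's inequality, first in $t$ and then in $k$, gives
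\[
\E\max_{m\le k\le n}\nrm{S_k-S_m}^2=\E\sup_tM_t^2\le4\,\E M_1^2\le16\,\E|S_{n,1}-S_{m,1}|^2\le16\sigma^2a_m^2.
\]
Letting $n\to\infty$ shows that $\E(S_m^*)^2\le16\sigma^2a_m^2\to0$. Each norm here is a supremum over rational $t$, and so is measurable. Separability, which fails for $D([0,1],\R^d)$, is not needed.
\end{proof}

The last two theorems need the following classical fact (see Pisier \cite{Pi}). We include its short proof.

\begin{lemma}\label{L}
Let $\xi_1,\xi_2,\dots$ be martingale differences in a $p$-uniformly smooth Banach space, with $\sum_n\E\nrm{\xi_n}^p<\infty$. Then $\sum_n\xi_n$ converges almost surely.
\end{lemma}

\begin{proof}
Let $S_n=\xi_1+\dots+\xi_n$. Fix $m$ and put $T_n=S_n-S_m$ for $n\ge m$. By the conditional Jensen inequality, $\nrm{T_n}$ is a submartingale and $\E\nrm{T_n-\xi_{n+1}}^p\ge\E\nrm{T_n}^p$. Taking expectations in \eqref{smooth}, with $x=T_n$ and $y=\xi_{n+1}$, therefore gives
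\[
\E\nrm{T_{n+1}}^p\le\E\nrm{T_n}^p+D\,\E\nrm{\xi_{n+1}}^p.
\]
Sum over $n$ and apply Doob's inequality to get $\E(S_m^*)^p\le\bigl(\frac{p}{p-1}\bigr)^pD\sum_{k>m}\E\nrm{\xi_k}^p$. This tends to $0$, and \eqref{cauchy} applies.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T3} and \ref{T4}]
Put
\[
\phi_n=1+\max_{k\le n}\nrm{Y_k},\qquad\chi_n=-\lambda_n(Y_0,\dots,Y_n)/\phi_n.
\]
Then $\chi_n$ is $\F_n$-measurable, $|\chi_n|\le C$ by \eqref{lambda}, and \eqref{Y} is \eqref{x} with $z_{n+1}=\chi_nZ_{n+1}$. By Theorem \ref{T5}(ii), it suffices that the three series
\[
\sum_n\alpha_n\chi_n\widehat Z_{n+1},\qquad
\sum_n\alpha_n\chi_n\overline Z_{n+1},\qquad
\sum_n\alpha_n\chi_n\widetilde Z_{n+1}
\]
converge in $\B$ almost surely.

In Theorem \ref{T3}, the first series almost surely has only finitely many nonzero terms, by the Borel--Cantelli lemma. In Theorem \ref{T4}, it converges absolutely almost surely, because the sum of the norms of its terms has mean at most $C\sum_n\alpha_n\delta_n$. In both theorems the second series converges in the same way, with the bound $C\sum_n\alpha_n\mu_n$.

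The terms $\xi_{n+1}=\alpha_n\chi_n\widetilde Z_{n+1}$ of the third series are martingale differences. In Theorem \ref{T3}, $p\le2$ gives $\E\nrm{\xi_{n+1}}^p\le C^p\alpha_n^p\sigma_n^p$, so Lemma \ref{L} applies in $\B$. In Theorem \ref{T4}, $|Z_{n+1,t}-\widehat Z_{n+1,t}|\le1/\alpha_n$, so the conditional expectation in \eqref{split} may be taken in the Hilbert space $H=L^2([0,1],\R^d)$. The $\xi_{n+1}$ are thus martingale differences in $H$, with $\E\nrm{\xi_{n+1}}_H^2\le C^2\alpha_n^2\sigma_n^2$. By Lemma \ref{L} with exponent $2$, the series converges almost surely in $H$. It then converges in $\B$, since $\nrm{\cdot}\le\nrm{\cdot}_H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds, \emph{SIAM J. Control Optim.} 62 (2024), 191--219.

\bibitem{Ch} S. Chandak, Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach, arXiv:2607.17595 (2026).

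\bibitem{KR} R. L. Karandikar and B. V. Rao, Stochastic approximation in infinite dimensions, arXiv:2402.17258 (2024).

\bibitem{KRV} R. L. Karandikar, B. V. Rao and M. Vidyasagar, Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343 (2025).

\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed., Springer, 2003.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Pi} G. Pisier, Martingales with values in uniformly convex spaces, \emph{Israel J. Math.} 20 (1975), 326--350.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{Ts} J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, \emph{Machine Learning} 16 (1994), 185--202.

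\end{thebibliography}

\end{document}
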